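\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myTheorem}[myDefn]{Theorem}
\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\V{\mathrm{V}}
\def\GT{\Gamma_{\mathrm{T}}}
\def\GD{\Gamma_{\mathrm{D}}}
\def\GN{\Gamma_{\mathrm{N}}}
\def\dn{\partial_{\mathrm{n}}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Div}{div}

\title{A Sharp Logarithmic Error Bound for the Linearization of a Scalar Tresca Friction Problem with Analytic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

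\begin{document}
\maketitle

\begin{abstract}
Bourdin, Caubet and Jacob de Cordemoy proved, under a twice epi-differentiability assumption, that the solution to a perturbed scalar Tresca problem satisfies $u_t=u_0+tu_0'+o(t)$ in $\HH^1$, where $u_0'$ solves a Signorini problem. They observed a remainder of order $t^2$ in a numerical example. We determine how far the term $o(t)$ can be improved. Assume that the friction boundary is a union of analytic components of the boundary, that the unperturbed load is analytic near it, and that the unperturbed threshold is analytic and positive. Then, in every dimension $d\geq2$ and with no assumption on the solution, a perturbation of the data of size $t$ in $\LL^2$ leaves a remainder $O(t/\sqrt{\log(1/t)})$. This rate is attained on a spherical shell with a fixed polynomial load and the threshold $1+t$. The bound extends to $C^\infty$ data under a condition of finite vanishing order. Without this condition, the difference quotients may converge arbitrarily slowly.
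\end{abstract}

\textbf{Keywords:} Tresca's friction law, Signorini conditions, sensitivity analysis, remainder estimate, frequency function, capacity.

\medskip
\textbf{AMS Classification:} 49K40, 35R35, 74M10.

\section{Introduction}

\paragraph{Mechanical context and motivations.}
Under Tresca's law, a body sticks to its foundation where the shear stress is below a given threshold, and it may slip where the threshold is reached. Optimization and identification methods replace the response of such a system to a small change of the data by a first-order approximation. One then needs to know how accurate this approximation is. The difficulty comes from the points that neither slip nor stick with a margin, since an arbitrarily small perturbation can change their status.

\paragraph{Objectives and methodology.}
Let $\Omega\subset\R^d$, $d\geq2$, be a bounded connected Lipschitz domain with boundary $\Gamma=\GD\cup\GN\cup\GT$. We consider the problem
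\begin{equation}\tag{TP$_t$}\label{TP}
\left\{
\begin{array}{rcll}
-\Delta u_t&=&f_t&\text{in }\Omega,\\
u_t&=&0&\text{on }\GD,\\
\dn u_t&=&k_t&\text{on }\GN,\\
|\dn u_t|\leq g_t\ \text{ and }\ u_t\dn u_t+g_t|u_t|&=&0&\text{on }\GT.
\end{array}\right.
\end{equation}
Directional derivatives for obstacle problems go back to Mignot~\cite{Mignot}, and for given friction to Soko{\l}owski~\cite{Sok}. The polyhedricity used in these works fails in general for friction~\cite{CW1}. Adly, Bourdin and Caubet~\cite{ABC} used twice epi-differentiability instead, and Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ} extended this approach to a perturbed threshold. Assuming a formula for the second-order epi-derivative of the friction functional, they proved that $u_t=u_0+tu_0'+o(t)$ in $\HH^1(\Omega)$, where $u_0'$ solves a Signorini problem \cite[Theorem~3.21]{BCJ}. In their numerical example the remainder behaves like $t^2$.

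These theorems give no rate. Quantitative expansions are known for the classical obstacle problem with a regular free boundary~\cite{SS}. We know of no earlier rate for the Tresca problem that allows an arbitrary stick-slip interface. Our objective is to find the optimal one.

We show that the remainder is generated near the set where both the slip $|u_0|$ and the margin $g_0-|\dn u_0|$ are small. Focardi and Spadaro~\cite{FS} proved that the free boundary of a Signorini problem has locally finite $(d-2)$-dimensional Minkowski content, and variable coefficients are treated in~\cite{AFS}. Our set is larger than the free boundary, because it also contains the small positive local minima of the slip and of the margin. We prove a weighted estimate of Minkowski type for it. As in~\cite{CNV,NV,FS}, we split the scales into ranges on which Almgren's frequency is almost constant. The additional observation is that the blow-up profile can only drift within such a range if enough of the boundary sticks. In that case the perturbation decays, and the decay compensates for the drift.

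\paragraph{Main result.}
Assume that $\GT$ is a union of analytic components of $\Gamma$, that $f_0$ is analytic near $\GT$, and that $g_0$ is analytic and positive. If the data have a first-order expansion in $\LL^2$ with remainder $O(t^2)$, then Theorem~\ref{main} gives
\begin{equation}\label{rate}
\|u_t-u_0-tu_0'\|_{\HH^1(\Omega)}\leq\frac{Ct}{\sqrt{\log(1/t)}}
\end{equation}
for small $t>0$. No epi-differentiability assumption is needed. Analyticity can be replaced by $C^\infty$ regularity together with the finite order condition (F) of Section~\ref{critical}. The upper bound does not cover junctions between $\GT$ and $\GD\cup\GN$.

Two examples, valid in every dimension $d\geq2$, show that this is optimal. In both, the load is fixed, $g_t=1+t$, and all the hypotheses of \cite[Theorem~3.21]{BCJ} hold. In the first one (Theorem~\ref{sharp}), the load is a polynomial of degree four and the remainder is asymptotic to an explicit positive multiple of $t/\sqrt{\log(1/t)}$. In the second one (Theorem~\ref{slow}), the load is $C^\infty$, the slip vanishes at a single point, and the difference quotients converge as slowly as one prescribes.

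\paragraph{Organization of the paper.}
Section~\ref{prelim} fixes the notation and states the classical results that we use. The upper bound is proved in Section~\ref{mainsec} and the lower bounds in Section~\ref{examples}. Appendix~\ref{appA} proves the regularity of $u_0$, and Appendix~\ref{appB} proves a counting lemma.

\section{Functional Framework and Notions from Regularity Theory}\label{prelim}

\subsection{Functional Framework}
The sets $\GD,\GN,\GT$ are measurable and disjoint, and $\GD,\GT$ have positive measure. We endow $\V:=\{v\in\HH^1(\Omega)\mid v=0\text{ a.e.\ on }\GD\}$ with the scalar product $\dual{v}{w}:=\int_\Omega\nabla v\cdot\nabla w$.

Let $\mu$ be the sum of the Lebesgue measure on $\Omega$ and the surface measure on $\GN\cup\GT$. We view a triple of data $p=(f,k,g)$ as one element of $\LL^2(\mu)$, whose norm is written $\|\cdot\|_2$. The Sobolev and trace inequalities give
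\begin{equation}\label{trace}
\V\hookrightarrow\LL^{2d/(d-1)}(\mu),\qquad \|v\|_2^2\leq C\|v\|_{\LL^2(\Omega)}\|v\|_\V .
\end{equation}

For $g\geq0$, the solution $u(p)$ to the Tresca problem is the minimizer on $\V$ of $\frac12\|v\|_\V^2+\int_{\GT}g|v|-\int_\Omega fv-\int_{\GN}kv$. It is characterized by
\[
\dual{u}{\zeta}=\int_\Omega f\zeta+\int_{\GN}k\zeta+\int_{\GT}\dn u\,\zeta\quad\forall\zeta\in\V,\qquad \dn u\in-g\Sign(u)\ \text{ a.e.\ on }\GT,
\]
where $\Sign$ is the subdifferential of the absolute value. We fix $p_0=(f_0,k_0,g_0)$ with $g_0>0$, and we set $u_0:=u(p_0)$.

\begin{myDefn}[Margin and critical set]
The \emph{margin} is the function $\sigma:=g_0-|\dn u_0|\geq0$ on $\GT$. It satisfies $u_0\sigma=0$. The \emph{critical set} is $Z:=Z^+\cup Z^-$, where $Z^\pm:=\{x\in\GT\mid u_0=0,\ \dn u_0=\mp g_0\}$.
\end{myDefn}

\begin{myDefn}[Signorini approximation]
For $q\in\LL^2(\mu)$, let
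\begin{gather*}
\mathcal K:=\{v\in\V\mid v=0\text{ a.e.\ on }\{\sigma>0\},\ \pm v\geq0\text{ a.e.\ on }Z^\pm\},\\
\ell_q(v):=\int_\Omega qv+\int_{\GN}qv+\int_{\GT}q\,\frac{\dn u_0}{g_0}\,v .
\end{gather*}
We denote by $u'(q)$ the unique $w\in\mathcal K$ such that $\dual{w}{v-w}\geq\ell_q(v-w)$ for all $v\in\mathcal K$.
\end{myDefn}

For $q=(f_0',k_0',g_0')$, this is the weak solution $u_0'$ to Problem (SP$_0'$) of~\cite{BCJ}.

For a measurable set $E\subset\GT$, let $\V_E:=\{v\in\V\mid v=0\text{ a.e.\ on }E\}$. For $\phi\in\LL^{2d/(d+1)}(\mu)$, define $G_E\phi\in\V_E$ by $\dual{G_E\phi}{\zeta}=\int\phi\zeta\,\mathrm d\mu$ for all $\zeta\in\V_E$. The weak maximum principle gives $0\leq G_E\phi\leq G_\emptyset\phi$ when $\phi\geq0$. By Stampacchia's truncation argument, $G_\emptyset1$ is bounded.

\subsection{Notions from Regularity Theory}
We write $y=(y',y_d)$, $B_r^+:=B(0,r)\cap\{y_d>0\}$ and $B_r':=B(0,r)\cap\{y_d=0\}$. The upper unit half-sphere is $\mathbb S^+$. The first result is due to Uraltseva~\cite{Ura}; see also \cite[Theorem~1]{RS}.

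\begin{myProp}\label{ural}
Let $\mathbb A$ be a $C^1$ symmetric uniformly elliptic matrix field on $\overline{B_2^+}$, with $\mathbb A_{id}=0$ on $B_2'$ for $i<d$. Let $v\in\HH^1(B_2^+)$ be a weak solution to $\Div(\mathbb A\nabla v)=h$ with $v\geq0$, $\partial_dv\leq0$ and $v\partial_dv=0$ on $B_2'$. Then
\[
\|v\|_{C^{1,\alpha}(\overline{B_1^+})}\leq C\big(\|v\|_{\LL^2(B_2^+)}+\|h\|_{\LL^\infty(B_2^+)}\big),
\]
where $\alpha\in(0,1)$ and $C$ depend only on $d$, the ellipticity constant and $\|\mathbb A\|_{C^1}$.
\end{myProp}

A \emph{global solution} is a harmonic function $W$ in $\{y_d>0\}$, of class $C^1$ up to the boundary, such that $W\geq0$, $\partial_dW\leq0$ and $W\partial_dW=0$ on $\{y_d=0\}$. The first part of the next result is Almgren's monotonicity formula (see~\cite{ACS}). The second part follows from odd reflection and analyticity.

\begin{myProp}\label{almgren}
Let $W\neq0$ be a global solution. Then $N_W(s):=s\int_{B_s^+}|\nabla W|^2/\int_{s\mathbb S^+}W^2$ is nondecreasing, and if it equals $\lambda$ on a nontrivial interval, then $W$ is homogeneous of degree $\lambda$. Moreover the set $\{W=\partial_dW=0\}$ is nowhere dense in $\{y_d=0\}$.
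\end{myProp}

We also use the local $\LL^b$ theory of the Neumann problem (see~\cite{SiSo}).

\begin{myProp}\label{neumann}
Assume that $\GT$ is a union of $C^\infty$ components of $\Gamma$. Let $2\leq b<\infty$, $b':=b/(b-1)$ and $Y\in\V$. If $|\dual{Y}{\zeta}|\leq\|\zeta\|_{\mathrm W^{1,b'}(\Omega)}$ for all smooth $\zeta$ supported in a fixed neighborhood of $\GT$, then $\|Y\|_{\mathrm W^{1,b}}\leq C(1+\|Y\|_\V)$ in a smaller neighborhood.
\end{myProp}

The last result follows from Adams' trace theorem \cite[Theorem~7.2.2]{AH}, or from Morrey's embedding when $d=2$.

\begin{myProp}\label{adams}
Let $U\subset\R^d$ be a bounded smooth open set and let $b>2$. Let $\nu$ be an absolutely continuous measure on $U$ such that $\nu(B(x,R))\leq R^{d-2}$ for all balls. Then $\|Y\|_{\LL^2(\nu)}\leq C\|Y\|_{\mathrm W^{1,b}(U)}$, where $C$ depends only on $U$ and $b$.
\end{myProp}

\section{Main Result}\label{mainsec}
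In this section we make the following standing assumption.
\begin{itemize}
\item[(S)] The set $\GT$ is a union of connected components of $\Gamma$ and is of class $C^\infty$. The load $f_0$ is $C^\infty$ in a neighborhood of $\GT$ in $\overline\Omega$. The threshold $g_0\in C^\infty(\GT)$ is positive everywhere.
\end{itemize}
Let $\delta:=\dist(\cdot,\GT)$, and let $U:=\Omega\cap\{\delta<\delta_0\}$ be a thin collar.

For $x\in\GT$, we identify the tangent hyperplane at $x$ isometrically with $\R^{d-1}$. Let $\Theta_x(y',0)$ be the point $z\in\GT$ near $x$ such that $z-x$ projects orthogonally to $y'$, and let $\Theta_x(y',y_d):=z-y_d\mathrm n(z)$. In these coordinates $\dn=-\partial_d$, and the Laplacian is a smooth positive multiple of $\Div(\mathbb A_x\nabla\cdot)$, where $\mathbb A_x=\mathrm{Id}+O(|y|)$ and $(\mathbb A_x)_{id}=0$ for $i<d$. We set $\Omega_r(x):=\Theta_x(B_r^+)$.

\subsection{Some Required Properties of the Tresca Friction Problem}

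\begin{myLem}[Comparison]\label{comparison}
The maps $p\mapsto u(p)$ and $q\mapsto u'(q)$ are Lipschitz continuous for the norms of $\LL^{2d/(d+1)}(\mu)$ and $\V$. Let $w$ be either $u(p_0+q)-u_0$ or $u'(q)$. Then
\begin{equation}\label{dom}
\dual{w}{\zeta}\leq\int|q||\zeta|\,\mathrm d\mu\qquad\text{for all }\zeta\in\V\text{ such that }-w^-\leq\zeta\leq w^+ .
\end{equation}
If moreover $w\in\V_E$, then $|w|\leq G_E|q|$.
\end{myLem}

\begin{proof}
Consider two Tresca solutions, with $\dn u=-g\xi$ and $\dn\tilde u=-\tilde g\tilde\xi$, where $\xi\in\Sign(u)$ and $\tilde\xi\in\Sign(\tilde u)$. If $\zeta$ lies between $0$ and $\tilde u-u$, then $(\tilde\xi-\xi)\zeta\geq0$. Hence $\dn(\tilde u-u)\zeta\leq|\tilde g-g||\zeta|$. This gives \eqref{dom} in the first case, and also the Lipschitz continuity of $u$ by~\eqref{trace}.

In the second case, $w-\zeta\in\mathcal K$, so that $\dual{w}{\zeta}\leq\ell_q(\zeta)$. The map $u'$ is Lipschitz continuous because $u'(q)$ is the projection onto $\mathcal K$ of the Riesz representative of $\ell_q$.

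Finally let $w\in\V_E$ and $\zeta:=(\pm w-G_E|q|)^+\in\V_E$. Applying \eqref{dom} to $\pm\zeta$ gives $\|\zeta\|_\V^2=\dual{\pm w-G_E|q|}{\zeta}\leq0$.
\end{proof}

\begin{myLem}[Barrier]\label{barrier}
Let $c_*:=1/(4d+4)$. There exists $\rho_*>0$ with the following property. Let $x\in\GT$, $0<\rho\leq\rho_*$ and $\gamma>0$. Let $W\in\V$ be continuous on $\overline U$, with $\Delta W\in\LL^2(\Omega)$ and $\dn W\in\LL^2(\GT)$. Assume that, in $B(x,\rho)$,
\[
W\leq c_*\gamma\rho,\qquad-\Delta W\leq c_*\gamma/\rho,\qquad\dn W\leq-\gamma\ \text{ a.e.\ on }\GT\cap\{W>0\}.
\]
Then $W(x)\leq0$.
\end{myLem}

\begin{proof}
Let $b:=\frac{c_*\gamma}{\rho}\big(|\cdot-x|^2+(2d+1)\delta(2\rho-\delta)\big)$. For small $\rho$, we have $\Delta(\delta(2\rho-\delta))=-2+2(\rho-\delta)\Delta\delta\leq-1$ in $\Omega\cap B(x,\rho)$. Hence $b\geq0$, $-\Delta b\geq c_*\gamma/\rho$ and $\dn b\geq-\gamma$ in this ball, and $b\geq W$ on $\Omega\cap\partial B(x,\rho)$. Testing with $(W-b)^+$, extended by zero, gives $W\leq b$. Since $b(x)=0$, the result follows.
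\end{proof}

By Proposition~\ref{neumann}, the continuity assumption holds as soon as $\Delta W$ and $\dn W$ are bounded near $\GT$. This will always be the case below.

By solving the Cauchy problem in formal powers of $\delta$ and applying Borel's lemma, we find $\psi^\pm\in C^\infty(\overline U)$ such that $\psi^\pm=0$ and $\dn\psi^\pm=\mp g_0$ on $\GT$, and such that $\Delta\psi^\pm+f_0$ vanishes to infinite order on $\GT$. Near an open part of $\GT$ on which $\pm u_0\geq0$, the function $v:=\pm(u_0-\psi^\pm)$ satisfies
\begin{equation}\label{sig}
\Delta v=O(\delta^\infty)\ \text{ in }U,\qquad v\geq0,\quad\dn v\geq0,\quad v\dn v=0\ \text{ on }\GT .
\end{equation}
Here $O(\delta^\infty)$ means $O(\delta^m)$ for every $m$. The next result is proved in Appendix~\ref{appA}.

\begin{myProp}\label{reg}
Each point of $\GT$ has a neighborhood in $\GT$ on which $u_0\geq0$ or $u_0\leq0$. Consequently $u_0\in C^{1,\alpha}(\overline U)$ and $\sigma\in C^{0,\alpha}(\GT)$ for some $\alpha\in(0,1)$.
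\end{myProp}

We conclude with a decay estimate of Wiener type. It is essential below that the exponent $\theta$ is less than one.

\begin{myLem}[Decay]\label{decay}
Let $\theta:=(2d-2)/(2d-1)$. There exist $c,C>0$ such that, for all measurable $E\subset\GT$, all $x\in\GT$ and all sufficiently large integers $j_0\leq J$,
\[
\sup_{\Omega_{2^{-J}}(x)}G_E1\leq C\exp\Big(-c\sum_{j=j_0}^J|F_j|^\theta\Big),\qquad F_j:=\{y\in B_1'\mid\Theta_x(2^{-j}y)\in E\}.
\]
\end{myLem}

\begin{proof}
Let $\zeta\geq0$ be Lipschitz with compact support in $U\cup\GT$. Testing the equation of $G_E1$ with $\zeta\min(1,G_E1/\varepsilon)$ and letting $\varepsilon\to0$ gives $\dual{G_E1}{\zeta}\leq\int\zeta\,\mathrm d\mu$. Take $K$ so large that $\Delta(\delta+K\delta^2)\geq1$ in $U$, and let $z:=G_E1+\delta+K\delta^2$. Since $\dn\delta=-1$, we obtain $\dual{z}{\zeta}\leq0$. Moreover $G_E1\leq z\leq C$ in $U$, and $z=0$ on $E$.

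Let $z_j:=\sup_{\Omega_{2^{-j}}(x)}z$. The even extension of $Y:=1-z(\Theta_x(2^{-j}\cdot))/z_{j-1}$ is a nonnegative supersolution to a uniformly elliptic equation in divergence form in $B_2$. It equals $1$ on $F_j$. Let $a:=1-1/(2d)$. We apply in turn the trace embedding into $\LL^{2d/(d-1)}(B_1')$, the Caccioppoli inequality for the power $a/2<1/2$ of a supersolution, and the weak Harnack inequality \cite[Theorem~8.18]{GT}. This gives
\[
|F_j|^{(d-1)/d}\leq C\|Y^{a/2}\|^2_{\HH^1(B_1)}\leq C\int_{B_{3/2}}Y^a\leq C\big(\inf_{B_1}Y\big)^a .
\]
Since $(d-1)/(da)=\theta$, it follows that $z_j\leq(1-c|F_j|^\theta)z_{j-1}$. We conclude by iteration.
\end{proof}

\subsection{Analysis of the Nearly Critical Set}\label{critical}

\begin{myDefn}[Flat point]
A point $x_0\in Z$ is \emph{flat} if $|u_0(x)|+\sigma(x)=O(|x-x_0|^\infty)$ for $x\in\GT$.
\end{myDefn}

Let $\Gamma_*$ be the union of those components of $\GT$ that are entirely contained in $Z$. Our finite order condition reads as follows.
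\begin{itemize}
\item[(F)] No point of $Z\setminus\Gamma_*$ is flat.
\end{itemize}
For $\tau,r>0$, we define
\begin{gather*}
Z_\tau:=\{x\in\GT\setminus\Gamma_*\mid|u_0|+\sigma\leq\tau\},\qquad E_\tau:=\{x\in\GT\mid\sigma>\tau\},\\
\mathcal T_{\tau,r}:=\{x\in\Omega\mid\dist(x,Z_\tau)<r\}.
\end{gather*}
The aim of this subsection is to estimate $G_{E_\tau}\phi$ on $\mathcal T_{\tau,r}$ (Proposition~\ref{tube}).

\subsubsection{The Frequency Function}
Fix $x_0\in Z^\pm$. By continuity, $\pm\dn u_0<0$ on $\GT$ near $x_0$, and hence $\pm u_0\geq0$ there. Thus $v:=\pm(u_0-\psi^\pm)$ satisfies \eqref{sig} near $x_0$, with
\[
v=|u_0|\quad\text{and}\quad\dn v=\sigma\quad\text{on }\GT .
\]
For $x\in\GT$ near $x_0$, let $\varrho:=|\Theta_x^{-1}|$, $\Sigma_r:=\Omega\cap\{\varrho=r\}$ and $v_\nu:=\nabla v\cdot\nabla\varrho/|\nabla\varrho|$. Define
\[
H:=\int_{\Sigma_r}v^2|\nabla\varrho|,\quad I:=\int_{\Sigma_r}vv_\nu,\quad M(x,r):=(r^{1-d}H)^{1/2},\quad N(x,r):=\frac{rI}{H}.
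\]
The next computation is a variant of known ones (see~\cite{GS,AFS}). We include it because we need it at every center $x$, and not only on the free boundary.

\begin{myLem}\label{diffineq}
Uniformly for $x$ near $x_0$ and small $r$ such that $H>0$, we have
\[
\frac{r\partial_rM}{M}=N+O(r),\qquad\partial_rN\geq-C|N|-\frac{O(r^\infty)}{H},\qquad I\geq-O(r^\infty).
\]
The terms $O(r^\infty)$ are absent if $\Delta v=0$.
\end{myLem}

\begin{proof}
The function $Q:=\varrho^2/2$ is smooth, $D^2Q=\mathrm{Id}+O(\varrho)$, and $\nabla Q$ is tangent to $\GT$. The smooth function $|\nabla Q|^2-2Q$ vanishes to third order at $x$. Therefore $|\nabla\varrho|^2=1+O(\varrho)$ has bounded gradient, and $X:=\nabla Q/|\nabla\varrho|^2$ satisfies $DX=\mathrm{Id}+O(\varrho)$.

Since $v\dn v=0$, we have $I=\int_{\Omega_r(x)}(|\nabla v|^2+v\Delta v)$, which proves the last inequality. Differentiating $rH=\int_{\Omega_r(x)}\Div(v^2\nabla Q)$ with the coarea formula gives
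\[
\partial_rH=\Big(\frac{d-1}{r}+O(1)\Big)H+2I,
\]
which proves the first identity.

Next, the field $|\nabla v|^2X-2(X\cdot\nabla v)\nabla v$ has no flux through $\GT$. Indeed $X$ is tangent to $\GT$, and $v$ vanishes on the relatively open set $\{\dn v>0\}$. The divergence theorem gives
\[
r\int_{\Sigma_r}\frac{|\nabla v|^2-2v_\nu^2}{|\nabla\varrho|}=(d-2+O(r))\int_{\Omega_r(x)}|\nabla v|^2+O(r^\infty).
\]
Since $I^2\leq H\int_{\Sigma_r}v_\nu^2/|\nabla\varrho|$, we deduce that
\[
\partial_rI\geq\frac{d-2}{r}I-C|I|+\frac{2I^2}{H}-O(r^\infty).
\]
Together with the formula for $\partial_rH$, this gives the bound on $\partial_rN$.
\end{proof}

\begin{myLem}\label{frequency}
Assume that $r^{-\lambda_0}M(x_0,r)$ is unbounded as $r\to0$, for some $\lambda_0\geq1$. This holds in particular if $x_0$ is not flat. Then there exist a neighborhood $\mathcal V$ of $x_0$ in $\GT$ and $\Lambda,C_1,r_0>0$ such that, for all $x\in\mathcal V$, the function $\tilde N(x,r):=N(x,r)+C_1r$ is nondecreasing on $(0,r_0]$ with values in $[0,\Lambda]$, and
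\begin{equation}\label{doubling}
M(x,r)\geq r^\Lambda,\qquad-Cr\leq\frac{r\partial_rM}{M}\leq\Lambda\qquad\text{for }0<r\leq r_0 .
\end{equation}
\end{myLem}

\begin{proof}
If $M(x_0,r)=O(r^\infty)$, then Proposition~\ref{ural}, rescaled, gives $|v|+|\nabla v|=O(r^\infty)$ on $\Omega_r(x_0)$, so that $x_0$ is flat. This proves the second sentence.

Let $\Lambda:=\lambda_0+3$. By the mean value theorem, there are arbitrarily small radii $r_0$ at which $r^{-\lambda_0}M(x_0,r)$ exceeds $1$ and has a negative derivative. For such a small radius, $M(x,r_0)>r_0^{\lambda_0}$ and $N(x,r_0)<\lambda_0+1$ at $x=x_0$. By continuity, the same holds for $x$ in a neighborhood $\mathcal V$.

Consider an interval $(r_*,r_0]$ on which $M>0$ and $N\leq\lambda_0+2$. On this interval, Lemma~\ref{diffineq} gives $r\partial_rM/M\leq\Lambda$, and thus $M\geq r^\Lambda$. It then gives $N\geq-C_1r$ and $\partial_rN\geq-C_1$, with $C_1$ independent of $r_0$. If $C_1r_0\leq1/2$, it follows that $N\leq\lambda_0+3/2$ on the interval. By continuity, the maximal such interval has $r_*=0$, and all the claims follow.
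\end{proof}

In the setting of Lemma~\ref{frequency}, define $v_{x,r}(y):=v(\Theta_x(ry))/M(x,r)$ for $x\in\mathcal V$. By \eqref{sig} and \eqref{doubling},
\begin{equation}\label{rescaled}
\Div\big(\mathbb A_x(r\,\cdot)\nabla v_{x,r}\big)=O(r)\quad\text{in }B_2^+ .
\end{equation}
By \eqref{doubling} and Proposition~\ref{ural}, for each $R\geq1$, the functions $v_{x,r}$ with $r\leq r_0/(2R)$ are bounded in $C^{1,\alpha}(\overline{B_R^+})$. Hence, if $x_i\in\mathcal V$ and $r_i\to0$, a subsequence of $v_{x_i,r_i}$ converges in $C^1$ on bounded sets to a global solution $W$, and
\begin{equation}\label{blowup}
\|W\|_{\LL^2(\mathbb S^+)}=1,\qquad N(x_i,sr_i)\to N_W(s)\quad\text{for all }s>0 .
\end{equation}

\begin{myProp}\label{analytic}
Assume that $\GT$ and $g_0$ are analytic, and that $f_0$ extends analytically to a neighborhood of $\GT$. Then {\rm(F)} holds.
\end{myProp}

\begin{proof}
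By the Cauchy--Kovalevskaya theorem, we can choose $\psi^\pm$ such that $v$ is harmonic in $U$. Let $x_0\in Z\setminus\Gamma_*$. If $v$ vanished near $x_0$, it would vanish in the collar of the whole component of $\GT$ that contains $x_0$, and this component would be part of $\Gamma_*$. Hence $H>0$ at some small radius. By Lemma~\ref{diffineq}, $N$ stays bounded below this radius as long as $H>0$. Thus $M(x_0,r)$ is bounded from below by a power of $r$, and Lemma~\ref{frequency} applies. If $x_0$ were flat, any limit $W$ of $v_{x_0,r}$ would satisfy $W=\partial_dW=0$ on $\{y_d=0\}$. This contradicts \eqref{blowup} and Proposition~\ref{almgren}.
\end{proof}

\subsubsection{Stability of the Blow-Up Profile}
We remain in the setting of Lemma~\ref{frequency}. Let $\mathcal H$ be the set of homogeneous global solutions of degree at most $\Lambda$ such that $\|W\|_{\LL^2(\mathbb S^+)}=1$. By Proposition~\ref{ural}, this set is compact for the norm $\|W\|_{C^1}:=\sup_{B_1^+}|W|+\sup_{B_1^+}|\nabla W|$.

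\begin{myLem}\label{cone}
There exists $\kappa\in(0,1)$ such that, for each $W\in\mathcal H$, there is a unit vector $e\in\R^{d-1}$ for which $W+|\partial_dW|>2\kappa$ on
\[
\mathcal C_e:=\big\{(y',0)\mid 1/2\leq|y'|\leq1,\ |y'-(y'\cdot e)e|\leq\kappa|y'|\big\}.
\]
\end{myLem}

\begin{proof}
The set $\{y_d=0,\ W=\partial_dW=0\}$ is closed, nowhere dense in $\R^{d-1}$ and invariant under dilations. Hence it misses two opposite unit vectors $\pm e$. By continuity, the inequality holds for some $\kappa$ depending on $W$. It remains true for nearby elements of $\mathcal H$ and for smaller $\kappa$. We conclude by compactness.
\end{proof}

For $x\in\mathcal V$ and large $j$, we write
\[
v_j:=v_{x,2^{-j}},\qquad\tilde N_j:=\tilde N(x,2^{-j}),\qquad m_j:=\int_{B_1'}|\partial_dv_j| .
\]
The number $m_j$ measures how much the body sticks near $x$ at scale $2^{-j}$. In the next lemma, the number of scales is not bounded. Comparison with harmonic polynomials is also the basis of the uniqueness results for blow-ups in~\cite{GP,NV}.

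\begin{myLem}\label{stability}
For every $A>0$, there exists $\eta>0$ with the following property. Let $x\in\mathcal V$ and let $a<b$ be integers such that
\[
2^{-a}\leq\eta,\qquad\tilde N_a-\tilde N_b\leq\eta,\qquad\sum_{j=a}^{b-1}m_j^\theta\leq A .
\]
Then there is a single $W\in\mathcal H$ such that $\|v_j-W\|_{C^1}\leq\kappa$ for all $a\leq j<b$.
\end{myLem}

\begin{proof}
Suppose that there is a sequence of counterexamples $(x,a,b)$ with $\eta\to0$. We omit its index, and we assume that $\tilde N_a\to\lambda$. All maxima and sums are taken over $a\leq j<b$.

For any choice of $j$ in this range, every subsequential limit $W$ of $v_j$ satisfies $N_W=\lambda$ on $[1/2,1]$, by \eqref{blowup}. Thus $W$ belongs to $\mathcal H$ and has degree $\lambda$, and $v_{j+1}$ has the same limit. Consequently
\begin{equation}\label{slowvar}
\max\dist_{C^1}(v_j,\mathcal H)\to0,\qquad\max\|v_{j+1}-v_j\|_{C^1}\to0 .
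\end{equation}
To reach a contradiction, it is enough to prove that $\max\|v_j-v_a\|_{C^1}\to0$ along a subsequence. If $b-a$ is bounded, this follows from \eqref{slowvar}. We may therefore assume that $b-a\to\infty$.

We first observe that $\max m_j\to0$. Indeed, if some $m_j$ were larger than a fixed $\varepsilon>0$, then by \eqref{slowvar} an unbounded number of terms would be larger than $\varepsilon/2$, which contradicts $\sum m_j^\theta\leq A$. Since $\theta<1$, we deduce that
\begin{equation}\label{smallsum}
\sum m_j\leq A\max m_j^{1-\theta}\to0 .
\end{equation}
Moreover every limit $W$ as above satisfies $\partial_dW=0$ on $\{y_d=0\}$. Hence $\lambda$ is an integer, and $W$ belongs to the finite-dimensional space $\mathcal P$ of homogeneous harmonic polynomials of degree $\lambda$ that are even in $y_d$. Let $\Pi$ be the orthogonal projection of $\LL^2(\mathbb S^+)$ onto $\mathcal P$. Then $\|\Pi v_j\|_{\LL^2(\mathbb S^+)}\to1$ uniformly in $j$. The polynomials $P_j:=\Pi v_j/\|\Pi v_j\|_{\LL^2(\mathbb S^+)}$ satisfy $\max\|v_j-P_j\|_{C^1}\to0$.

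Let $P\in\mathcal P$ have norm one, and let $1/2\leq s\leq1$. We multiply \eqref{rescaled} by $P$ and integrate by parts in $B_s^+$. Since $\mathbb A_x(2^{-j}\cdot)=\mathrm{Id}+O(2^{-j})$ and $\nabla v_j$ is bounded, we obtain
\[
\int_{s\mathbb S^+}P\partial_rv_j=\int_{B_s^+}\nabla v_j\cdot\nabla P+O(m_j+2^{-j})=\int_{s\mathbb S^+}v_j\partial_rP+O(m_j+2^{-j}).
\]
Therefore
\[
\frac{\mathrm d}{\mathrm ds}\int_{\mathbb S^+}s^{-\lambda}v_j(s\,\cdot)P=s^{1-d-2\lambda}\int_{s\mathbb S^+}(P\partial_rv_j-v_j\partial_rP)=O(m_j+2^{-j}).
\]
Integrating in $s$ gives $\Pi[2^\lambda v_j(\cdot/2)]=\Pi v_j+O(m_j+2^{-j})$. Since $v_{j+1}$ is a positive multiple of $v_j(\cdot/2)$, it follows that $\|P_{j+1}-P_j\|_{C^1}\leq C(m_j+2^{-j})$ for $a\leq j<b-1$. By \eqref{smallsum}, $\max\|P_j-P_a\|_{C^1}\to0$, which gives the contradiction.
\end{proof}

\subsubsection{A Weighted Packing Estimate}
A set is called $r$-separated if distinct points of it are at distance at least $r$. The following elementary lemma is proved in Appendix~\ref{appB}. A related use of cone conditions appears in~\cite{MO}.

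\begin{myLem}\label{counting}
For every $L\geq1$, there exists $C_L\geq1$, depending only on $d$ and $L$, with the following property. Let $0<r\leq R$, let $l\geq0$ be an integer, and let $S\subset\R^d$ be $r$-separated with $\diam S\leq R$. Assume that, for each $x\in S$, there exist radii $\rho_0\geq\dots\geq\rho_l$, with $\rho_0\geq\diam S$ and $r\leq\rho_l\leq8r$, and orthogonal projections $\pi_1,\dots,\pi_l$ of rank $d-2$, such that, for $1\leq i\leq l$,
\begin{equation}\label{chain}
|z-x|\leq L\big(\rho_i+|\pi_i(z-x)|\big)\quad\text{for all }z\in S\text{ with }|z-x|\leq\rho_{i-1}.
\end{equation}
Then $\#S\leq C_L^{l+1}(R/r)^{d-2}$.
\end{myLem}

\begin{myProp}\label{packing}
Let $\beta:=2/(2d+1)$, and let $x_0\in Z$ not be flat. There exist a neighborhood $\mathcal V'$ of $x_0$ in $\GT$ and $\Lambda,C,r_1>0$ with the following property. If $r\leq r_1$, $\tau\leq r^{\Lambda+1}$ and $R\geq r$, then every $r$-separated set $S\subset Z_\tau\cap\mathcal V'$ with $\diam S\leq R$ satisfies
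\[
\sum_{x\in S}\ \sup_{\Omega\cap B(x,2r)}(G_{E_\tau}1)^\beta\leq C(R/r)^{d-2}.
\]
\end{myProp}

\begin{proof}
Let $\Lambda$ and $\kappa$ be as above, and let $L:=4/\kappa$. Let $A>0$ be a constant to be chosen, and let $\eta$ be given by Lemma~\ref{stability}. Fix a large $j_0$ with $2^{-j_0}\leq\eta$. Fix a neighborhood $\mathcal V'\subset\mathcal V$ of diameter at most $2^{-j_0}$, and $r_1<\min(\kappa,2^{-j_0}/8)$. Define $J>j_0$ by $4r\leq2^{-J}<8r$. For $x\in S$, let $T(x):=\sum_{j=j_0}^Jm_j^\theta$. By \eqref{doubling},
\begin{equation}\label{tausmall}
\tau/M(x,2^{-j})\leq r<\kappa\qquad\text{for }j_0\leq j\leq J .
\end{equation}

\emph{Step 1: the weight.} Let $F_j$ be as in Lemma~\ref{decay}, with $E=E_\tau$. On $B_1'$, the function $|\partial_dv_j|$ equals $2^{-j}\sigma(\Theta_x(2^{-j}\cdot))/M(x,2^{-j})$. It is uniformly bounded, and by \eqref{tausmall} it is at most $2^{-j}$ outside $F_j$. Hence $m_j\leq C(|F_j|+2^{-j})$. Since $\Omega\cap B(x,2r)\subset\Omega_{2^{-J}}(x)$, Lemma~\ref{decay} gives
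\begin{equation}\label{weight}
\sup_{\Omega\cap B(x,2r)}(G_{E_\tau}1)^\beta\leq C\exp(-c_0T(x)),
\end{equation}
where $c_0>0$ does not depend on $A$.

\emph{Step 2: splitting the scales.} Fix $x\in S$ and let $a_0:=j_0$. If $a_{i-1}<J$, let $a_i$ be the first integer $b\in(a_{i-1},J]$ such that
\[
\tilde N_{a_{i-1}}-\tilde N_b>\eta\qquad\text{or}\qquad\sum_{j=a_{i-1}}^{b-1}m_j^\theta>A .
\]
If there is no such integer, let $a_i:=J$. This process reaches $J$ after $l(x)$ steps. Since $\tilde N$ is monotone with values in $[0,\Lambda]$,
\begin{equation}\label{blocks}
l(x)\leq1+\Lambda/\eta+T(x)/A .
\end{equation}

Let us check \eqref{chain} with $\rho_i:=2^{-a_i}$. If $a_i\geq a_{i-1}+2$, then Lemma~\ref{stability} applies to $a=a_{i-1}$ and $b=a_i-1$. With Lemma~\ref{cone}, it gives a vector $e$ such that
\begin{equation}\label{free}
v_j+|\partial_dv_j|>\kappa\ \text{ on }\mathcal C_e\qquad\text{for all }a_{i-1}\leq j\leq a_i-2 .
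\end{equation}
If $a_i=a_{i-1}+1$, then \eqref{free} is void and we take any $e$. Let $\pi_i$ be the orthogonal projection onto the space of tangent vectors at $x$ that are orthogonal to $e$.

Let $z=\Theta_x(y',0)\in S$ satisfy $|z-x|\leq\rho_{i-1}$. Then $|y'|\leq|z-x|\leq2|y'|$. If $|y'|\leq2\rho_i$, then \eqref{chain} holds because $L\geq4$. Otherwise $2^{-j-1}\leq|y'|\leq2^{-j}$ for some $j$ in the range of \eqref{free}. Since $z\in Z_\tau$, Inequality~\eqref{tausmall} shows that $v_j+|\partial_dv_j|<\kappa$ at $(2^jy',0)$. This point is therefore outside $\mathcal C_e$. Thus $|\pi_i(z-x)|>\kappa|y'|$, and \eqref{chain} holds again.

\emph{Step 3: summation.} By Lemma~\ref{counting}, at most $C_L^{l+1}(R/r)^{d-2}$ points of $S$ satisfy $l(x)=l$. By \eqref{weight} and \eqref{blocks}, the sum to be estimated is at most
\[
C(R/r)^{d-2}\sum_{l\geq1}C_L^{l+1}\exp\big(-c_0A(l-1-\Lambda/\eta)\big).
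\]
Neither $C_L$ nor $c_0$ depends on $A$. We choose $A$ such that $\exp(c_0A)=2C_L$, and the series converges.
\end{proof}

\begin{myProp}\label{tube}
Assume {\rm(F)}. There exist $\Lambda,C,r_1>0$ such that
\[
\int_{\mathcal T_{\tau,r}}(G_{E_\tau}\phi)^2\leq Cr^2\|\phi\|_2^2
\]
for all $r\leq r_1$, all $\tau\leq r^{\Lambda+1}$ and all nonnegative $\phi\in\LL^2(\mu)$.
\end{myProp}

\begin{proof}
The compact set $Z\setminus\Gamma_*$ is covered by finitely many open neighborhoods $\mathcal V'$ given by Proposition~\ref{packing}. They also cover $Z_\tau$ for small $\tau$. We take the largest of the exponents $\Lambda$ and a sufficiently small $r_1$.

Let $\nu$ be the measure with density $r^{-2}(G_{E_\tau}1)^\beta$ on $\mathcal T_{\tau,r}$. We claim that $\nu(B)\leq CR^{d-2}$ for every ball $B$ of radius $R$. For $R\leq r$, this holds because $G_{E_\tau}1\leq C$. For $R\geq r$, take a maximal $r$-separated subset of $Z_\tau$. The balls of radius $2r$ around its points cover $\mathcal T_{\tau,r}$, and the centers of those that meet $B$ form a set of diameter at most $6R$. Proposition~\ref{packing} gives $\nu(B)\leq Cr^{d-2}(R/r)^{d-2}$, as claimed.

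Assume that $\|\phi\|_2=1$. Let $s:=1+1/(2d)$, so that $\beta=2-2/s$, and let $Y:=G_\emptyset(\phi^s)$. The function $\phi^s$ has norm one in $\LL^{2/s}(\mu)$, and $2/s>2d/(d+1)$. Hence $\zeta\mapsto\int\phi^s\zeta\,\mathrm d\mu$ is bounded on $\mathrm W^{1,b'}(\Omega)$ for some $b>2$. By Propositions~\ref{neumann} and~\ref{adams}, $\|Y\|_{\LL^2(\nu)}\leq C$.

For every $a>0$, we have $\phi\leq a+a^{1-s}\phi^s$, and thus $G_{E_\tau}\phi\leq aG_{E_\tau}1+a^{1-s}Y$ almost everywhere. Taking the infimum over rational $a$ gives $(G_{E_\tau}\phi)^2\leq4Y^{2/s}(G_{E_\tau}1)^\beta$. Therefore
\[
\int_{\mathcal T_{\tau,r}}(G_{E_\tau}\phi)^2\leq4r^2\int Y^{2/s}\,\mathrm d\nu\leq Cr^2 .\qedhere
\]
\end{proof}

\subsection{The Error of the Signorini Approximation}

\begin{myTheorem}\label{main}
Let $d\geq2$, and assume {\rm(S)} and {\rm(F)}. There exists $C>0$, depending only on the unperturbed problem, such that
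\[
\|u(p_0+q)-u_0-u'(q)\|_\V\leq\frac{C\|q\|_2}{\sqrt{\log(1/\|q\|_2)}}
\]
for all $q\in\LL^2(\mu)$ with $0<\|q\|_2\leq1/2$ and $g_0+q\geq0$ a.e.\ on $\GT$.
\end{myTheorem}

\begin{myRem}
Under {\rm(S)}, Condition {\rm(F)} holds automatically for analytic data, by Proposition~\ref{analytic}. The perturbation $q$ is only required to be square integrable.
\end{myRem}

\begin{myRem}
Let $p_t$ be the data of \eqref{TP}. The map $u'$ is Lipschitz continuous and positively homogeneous. Hence, under {\rm(S)} and {\rm(F)}, if $t\mapsto p_t\in\LL^2(\mu)$ is differentiable at $0$, then so is $t\mapsto u_t\in\V$, with $u_0'=u'(p_0')$. If $p_t=p_0+tp_0'+O(t^2)$, then \eqref{rate} holds.
\end{myRem}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $t:=\|q\|_2$. By Lemma~\ref{comparison}, it is enough to consider small $t$.

\emph{Step 1: truncation.} Let $\tilde q:=\max(-\sqrt t,\min(q,\sqrt t))$. Then $|q-\tilde q|\leq t^{-1/(2d)}|q|^{1+1/d}$, so the norm of $q-\tilde q$ in $\LL^{2d/(d+1)}(\mu)$ is at most $t^{1+1/(2d)}$. By Lemma~\ref{comparison}, replacing $q$ with $\tilde q$ changes the remainder by $O(t^{1+1/(2d)})$. We thus assume from now on that $|q|\leq\sqrt t$ and $\|q\|_2\leq t$. Let $u:=u(p_0+q)$ and $W:=u-u_0$. Lemma~\ref{comparison} gives $|W|\leq\sqrt t\,G_\emptyset1\leq C\sqrt t$, and we also have $|\Delta W|\leq\sqrt t$.

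\emph{Step 2: points that keep their status.} Let $\tau:=t^{\alpha/5}$, with $\alpha$ as in Proposition~\ref{reg}. Then $\sqrt t=o(\tau^{1+1/\alpha})$. We claim that, for small $t$:
\begin{itemize}
\item[(a)] $u$ has the same strict sign as $u_0$ on $\GT\cap\{|u_0|>\tau\}$;
\item[(b)] $u=u_0=0$ on $E_\tau$;
\item[(c)] $\pm u\geq0$ on $\Gamma_*\cap Z^\pm$.
\end{itemize}
Claim (a) follows from $|W|\leq C\sqrt t$.

For (b), let $x\in E_\tau$ and $\rho:=c\tau^{1/\alpha}$, with a small fixed $c>0$. On $\GT\cap B(x,\rho)$, we have $\sigma>\tau/2$ and hence $u_0=0$. At almost every point of this set where $\pm W>0$,
\[
\dn(\pm W)=-g_0-q\mp\dn u_0\leq-\sigma+\sqrt t\leq-\tau/4 .
\]
Lemma~\ref{barrier}, applied to $\pm W$ with $\gamma=\tau/4$, gives $W(x)=0$.

For (c), note that each component of $\Gamma_*$ lies in $Z^+$ or in $Z^-$. On a component in $Z^\pm$, we have $\dn(\mp W)=-2g_0-q\leq-\min g_0$ where $\mp W>0$. We apply Lemma~\ref{barrier} to $\mp W$ with a fixed small radius.

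\emph{Step 3: a logarithmic cutoff.} Let $w_1:=W/t$, $w_2:=u'(q)/t$ and $\phi:=|q|/t$, so that $\|\phi\|_2\leq1$. Both $w_1$ and $w_2$ vanish on $E_\tau$. Hence $|w_i|\leq G_{E_\tau}\phi$ by Lemma~\ref{comparison}. Let $r:=\tau^{1/(\Lambda+1)}$, which is a fixed positive power of $t$. By Proposition~\ref{tube},
\begin{equation}\label{tubew}
\int_{\mathcal T_{\tau,\rho}}w_i^2\leq C\rho^2\qquad\text{for }r\leq\rho\leq r_1 .
\end{equation}
Define
\[
\chi:=\min\Big(1,\frac{\log^+\big(\sqrt r/\dist(\cdot,Z_\tau)\big)}{\log(1/\sqrt r)}\Big),
\]
with $\chi:=0$ if $Z_\tau$ is empty. This Lipschitz function equals $1$ on $\mathcal T_{\tau,r}$ and $0$ outside $\mathcal T_{\tau,\sqrt r}$. In between, $|\nabla\chi|\leq2/(\log(1/r)\dist(\cdot,Z_\tau))$. Summing \eqref{tubew} over the $O(\log(1/r))$ dyadic layers gives
\begin{equation}\label{logcut}
\int_\Omega w_i^2|\nabla\chi|^2\leq\frac{C}{\log(1/t)} .
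\end{equation}

\emph{Step 4: the estimate near $Z_\tau$.} We apply \eqref{dom} with $\zeta=t\chi^2w_i$, and then \eqref{trace} and \eqref{tubew} with $\rho=\sqrt r$. This gives
\[
\dual{w_i}{\chi^2w_i}\leq\|\chi w_i\|_2\leq Cr^{1/4}\|\chi w_i\|_\V^{1/2}.
\]
Moreover $\|\chi w_i\|_\V^2=\dual{w_i}{\chi^2w_i}+\int_\Omega w_i^2|\nabla\chi|^2$. By \eqref{logcut} and Young's inequality,
\begin{equation}\label{near}
\|\chi w_i\|_\V^2\leq Cr^{1/3}+\frac{C}{\log(1/t)}\leq\frac{C'}{\log(1/t)} .
\end{equation}

\emph{Step 5: the estimate away from $Z_\tau$.} Let $w:=w_1-w_2$ and $\zeta:=(1-\chi)^2w$. The function $\zeta$ vanishes on $Z_\tau\cup E_\tau$, which contains $\{\sigma>0\}$ and $Z\setminus\Gamma_*$. On $\Gamma_*$, the function $w_2+\zeta$ is a pointwise convex combination of $w_1$ and $w_2$. By (c), it follows that $w_2+\zeta\in\mathcal K$, and thus $t\dual{w_2}{\zeta}\geq\ell_q(\zeta)$. On the other hand,
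\[
t\dual{w_1}{\zeta}=\ell_q(\zeta)+\int_{\GT}\xi\zeta,\qquad\xi:=\dn u-(g_0+q)\frac{\dn u_0}{g_0}.
\]
By (a), $\xi=0$ on $\{|u_0|>\tau\}$. On $\Gamma_*\cap Z^\pm$, we have $\pm\xi\geq0$ and $\pm w_2\geq0$, and also $\xi w_1=0$ by (c). Hence $\xi\zeta\leq0$ there. Since $u_0\sigma=0$, the sets $Z_\tau$, $E_\tau$, $\{|u_0|>\tau\}$ and $\Gamma_*$ cover $\GT$. Therefore $\dual{w}{\zeta}\leq0$, and \eqref{logcut} gives
\[
\|(1-\chi)w\|_\V^2=\dual{w}{\zeta}+\int_\Omega w^2|\nabla\chi|^2\leq\frac{C}{\log(1/t)} .
\]
Together with \eqref{near}, this gives $\|w\|_\V\leq C/\sqrt{\log(1/t)}$, which is the desired estimate.
\end{proof}

\section{Optimality of the Main Result}\label{examples}

\subsection{Mathematical Framework}
Let $d\geq2$ and
\[
\Omega:=\{1/2<|x|<1\},\qquad\GD:=\{|x|=1/2\},\qquad\GT:=\{|x|=1\},\qquad\GN:=\emptyset .
\]
Let $\varphi\in C^\infty(\R^d\setminus\{0\})$ be nonnegative and homogeneous of degree two. We assume that its zero set on $\GT$ is either the equator $\{x_1=0\}$ or a single point. Define
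\[
u_0(x):=(4|x|^2-1)\Big(\frac{(10-7|x|^2)\varphi(x)}{9}+\frac{1-|x|^2}{6}\Big),\qquad f_t:=-\Delta u_0,\qquad g_t:=1+t .
\]
Then $u_0\geq0$ in $\Omega$ and $u_0=0$ on $\GD$. On $\GT$, we have $u_0=\varphi$ and $\dn u_0=-1$. Thus $u_0$ solves \eqref{TP} at $t=0$, and (S) holds. Here $\sigma=0$, and $Z=\GT\cap\{\varphi=0\}$ is negligible. Hence $\mathcal K=\V$, and the Signorini approximation is
\[
u_0'(x)=-\int_{1/2}^{|x|}s^{1-d}\,\mathrm ds .
\]
Its value on $\GT$ is $-c_d$, where $c_d:=\int_{1/2}^1s^{1-d}\,\mathrm ds$.

\begin{myRem}\label{hyp}
These data satisfy all the hypotheses of \cite[Theorem~3.21]{BCJ}. Only the fourth one needs a proof. It requires that the functions
\[
v\mapsto\int_{\GT}\frac{(1+t)(|\varphi+tv|-\varphi)-tv}{t^2}=\int_{\GT}v+\frac{2(1+t)}{t^2}\int_{\GT}(\varphi+tv)^-
\]
Mosco epi-converge on $\V$ to $v\mapsto\int_{\GT}v$. The lower inequality holds because the last term is nonnegative. This term vanishes for small $t$ if $v$ is bounded and zero near $Z$. Such functions are dense in $\V$, since $Z$ is a compact submanifold of codimension at least two in $\R^d$. A diagonal argument then provides recovery sequences.
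\end{myRem}

For $F\subset\GT$, let $\capa(F):=\min\{\|v\|_\V^2\mid v\in\V,\ v\geq1\text{ a.e.\ on }F\}$. Below, all level sets are taken in $\GT$.

\begin{myLem}\label{twosided}
For small $t>0$ and all $\varepsilon\in(0,1)$,
\[
(1-\varepsilon)^2\capa\{\varphi\leq\varepsilon c_dt\}\leq\frac{\|u_t-u_0-tu_0'\|_\V^2}{c_d^2t^2}\leq\capa\{\varphi\leq c_dt\}.
\]
\end{myLem}

\begin{proof}
By Lemma~\ref{comparison}, $-u_t\leq Ct$. Lemma~\ref{barrier}, applied to $-u_t$ with $\gamma=1$ and a fixed small radius, shows that $u_t\geq0$ on $\GT$ for small $t$. For functions $v$ that are nonnegative on $\GT$, the Tresca energy equals $\frac12\|v-u_0-tu_0'\|_\V^2$ up to a constant. Hence $R_t:=u_t-u_0-tu_0'$ is the element of least norm in
\[
\{R\in\V\mid R\geq c_dt-\varphi\text{ a.e.\ on }\GT\}.
\]
If $v$ realizes $\capa\{\varphi\leq c_dt\}$, then $c_dtv^+$ belongs to this set, which gives the upper bound. The lower bound holds because $R_t\geq(1-\varepsilon)c_dt$ on $\{\varphi\leq\varepsilon c_dt\}$.
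\end{proof}

\subsection{Lower Bounds}
In the first example, raising the threshold creates a thin stick zone along the equator. The logarithm has the same origin as in the compliance of a Hertzian line contact~\cite{Johnson}. A related effect of contact sets of zero capacity was found by Christof and Wachsmuth for the obstacle problem \cite[Section~7.3]{CW2}. We denote by $|\mathbb S^{d-2}|$ the area of the unit sphere of $\R^{d-1}$, with $|\mathbb S^0|=2$.

\begin{myTheorem}\label{sharp}
In the above framework, let $\varphi(x):=x_1^2$, so that the load is a polynomial of degree four. Then
\[
\|u_t-u_0-tu_0'\|_\V\sim c_d\sqrt{2\pi|\mathbb S^{d-2}|}\ \frac{t}{\sqrt{\log(1/t)}}\qquad\text{as }t\to0^+ .
\]
\end{myTheorem}

\begin{proof}
By Lemma~\ref{twosided}, in which we let $t\to0$ and then $\varepsilon\to0$, it is enough to prove that
\begin{equation}\label{cap}
\capa\{|x_1|\leq\sin h\}\sim\frac{\pi|\mathbb S^{d-2}|}{\log(1/h)}\qquad\text{as }h\to0^+ .
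\end{equation}
Write $x=\mathrm e^{-b}(\sin a,\xi\cos a)$ with $\xi\in\mathbb S^{d-2}$ and $b>0$. Fix a small $\rho>0$. Where $a^2+b^2\leq\rho^2$, the Euclidean metric equals the product metric of the variables $(a,b,\xi)$ up to a factor $1+O(\rho)$. We use the conformal coordinates
\[
a+\mathrm ib=h\cosh(s+\mathrm i\vartheta),\qquad0<\vartheta<\pi,\quad0<s<s_*,
\]
where $h\cosh s_*=\rho$, so that $s_*\sim\log(1/h)$. The band in \eqref{cap} corresponds to $s=0$. The function $1-s/s_*$, extended by zero, has energy $(1+O(\rho))\pi|\mathbb S^{d-2}|/s_*$. This gives the upper bound.

In particular, the minimizer $v_h$ tends to $0$ in $\LL^2(\Omega)$. For almost all $(\vartheta,\xi)$ and all $s\in(s_*-1,s_*)$, the Cauchy--Schwarz inequality gives
\[
\int_0^{s_*}|\partial_sv_h|^2\geq\frac{\big((1-v_h(s,\vartheta,\xi))^+\big)^2}{s_*}.
\]
For these $s$ and small $h$, the Jacobian of $(s,\vartheta)\mapsto(a,b)$ is at least $\rho^2/10$. Hence the mean of the numerator with respect to $(s,\vartheta,\xi)$ tends to $1$. Integrating gives $\|v_h\|_\V^2\geq(1-O(\rho)-o(1))\pi|\mathbb S^{d-2}|/s_*$. Letting $h\to0$ and then $\rho\to0$ proves \eqref{cap}.
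\end{proof}

The second example shows that (F) cannot be removed from Theorem~\ref{main}. By Remark~\ref{hyp}, it also shows that the hypotheses of \cite[Theorem~3.21]{BCJ} imply no rate, even for $C^\infty$ data.

\begin{myTheorem}\label{slow}
Let $\omega:(0,1)\to(0,\infty)$ tend to $0$ at $0$. In the above framework, there exists a function $\varphi$, vanishing at exactly one point of $\GT$, such that
\[
\|u_t-u_0-tu_0'\|_\V\geq t\,\omega(t)\qquad\text{for all small }t>0 .
\]
\end{myTheorem}

\begin{proof}
Fix $x_0\in\GT$, and let $K_i:=\GT\cap\overline B(x_0,2^{-i})$ for $i\geq1$. Each $\capa(K_i)$ is positive. Choose a sequence $t_i$ that decreases to $0$, such that $\omega(t)^2\leq c_d^2\capa(K_i)/4$ for all $t\leq t_i$.

Let $\varphi_i\in C^\infty(\GT,[0,1])$ have zero set $K_i$. Let $\varphi:=\sum_i\varepsilon_i\varphi_i$ on $\GT$, where the numbers $0<\varepsilon_i\leq2^{-i-1}c_dt_i$ are so small that the series converges in $C^\infty$. We extend $\varphi$ by homogeneity. On $\GT$, it vanishes only at $x_0$. Moreover $\varphi\leq c_dt_{i+1}/2$ on $K_i$. Thus $K_i\subset\{\varphi\leq c_dt/2\}$ for $t_{i+1}\leq t\leq t_i$. Lemma~\ref{twosided} with $\varepsilon=1/2$ gives the result.
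\end{proof}

\begin{myRem}
The quadratic remainder observed in \cite[Section~4]{BCJ} is explained by homogeneity. The data used there are $p_t=(\mathrm e^tf_0,(1+t)k_0,(1+t)g_0)=(1+t)p_0+O(t^2)$. Since $p\mapsto u(p)$ is positively homogeneous and Lipschitz continuous, we have $u_t=(1+t)u_0+O(t^2)$. In particular $u_0'=u_0$ in that example.
\end{myRem}

\section{Conclusions}
When the friction boundary is a union of components of the boundary and the unperturbed data are analytic near it, with a positive threshold, the worst-case error of the Signorini approximation is of order $t/\sqrt{\log(1/t)}$ in every dimension $d\geq2$. The worst case occurs when a stick zone appears along a set of codimension two. For $C^\infty$ data, a slower rate requires a flat critical point, and one such point is enough to make the convergence arbitrarily slow. We have not treated junctions between $\GT$ and $\GD\cup\GN$. Our proof relies on the maximum principle, so the case of linear elasticity is also left open.

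\appendix
\section{Separation of the Two Slip Directions}\label{appA}
For a flat boundary, a constant threshold and no load, the separation stated in Proposition~\ref{reg} is due to Allen, Lindgren and Petrosyan~\cite{ALP}; see also~\cite{CCF}. We give a proof under (S).

\begin{proof}[Proof of Proposition~\ref{reg}]
\emph{Step 1: $u_0$ is Lipschitz continuous in $U$.} By Proposition~\ref{neumann}, $u_0\in\mathrm W^{1,b}(U)$ for all $b<\infty$. We flatten $\GT$ locally, and we reparametrize one tangential variable so that $g_0$ times the surface measure becomes the Lebesgue measure. The problem then reads
\[
\int\mathbb A\nabla u_0\cdot\nabla\zeta=\int\tilde f\zeta-\int_{\{y_d=0\}}\xi\zeta,\qquad\xi\in\Sign(u_0),
\]
with $\mathbb A$ and $\tilde f$ smooth.

Let $D$ be a tangential difference quotient of $u_0$. It solves a uniformly elliptic equation whose right-hand side is the sum of a bounded function and of the divergence of a field that is bounded in every $\LL^b$. These bounds do not depend on the step. Since $\Sign$ is monotone, the boundary term has a favorable sign for the test functions $\pm\chi^2(\pm D-m)^+$, where $m\geq0$ and $\chi$ is a cutoff. The Caccioppoli inequality and De Giorgi's iteration therefore bound $D$ locally in $\HH^1\cap\LL^\infty$, up to the boundary.

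Using the equation for the second normal derivative, we obtain $u_0\in\HH^2(U)$, with bounded tangential derivatives. Since $|\dn u_0|\leq g_0$, each Cartesian derivative of $u_0$ has a bounded trace on $\partial U$. Its Laplacian is bounded too, so it is bounded in $U$ by the maximum principle.

\emph{Step 2: blow-up.} Suppose that $x\in\GT$ belongs to the closures of both $\GT\cap\{u_0>0\}$ and $\GT\cap\{u_0<0\}$. Then $u_0(x)=0$. Let $\gamma:=\min g_0$. Applying Lemma~\ref{barrier} at nearby points where $\pm u_0>0$, we find that $\sup_{\Omega\cap B(x,2\rho)}(\pm u_0)\geq c_*\gamma\rho$ for all small $\rho$. Hence a subsequence of $u_0(\Theta_x(\rho\,\cdot))/\rho$ converges locally uniformly, as $\rho\to0$, to a globally Lipschitz function $W$ that takes both signs. It satisfies
\begin{equation}\label{flatTresca}
W(0)=0,\qquad\Delta W=0\ \text{ in }\{y_d>0\},\qquad\partial_dW\in g_0(x)\Sign(W)\ \text{ on }\{y_d=0\}
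\end{equation}
in the weak sense.

\emph{Step 3: a Liouville property.} Let $e$ be a tangential unit vector, and suppose that $a:=\sup\partial_eW>0$. By the monotonicity of $\Sign$, the even extension of $(W(\cdot+he)-W)^+$ is subharmonic for every $h>0$. Letting $h\to0$, we see that the even extension of $(\partial_eW)^+$ satisfies the sub-mean value inequality at all points with $y_d\neq0$. This function is bounded, so its means over $B(y,R)$ and $B(0,R)$ differ by $O(|y|/R)$. Hence its mean over $B(0,R)$ tends to $a$ as $R\to\infty$.

Thus a subsequence of $W(R\,\cdot)/R$ converges to a solution $W_\infty$ to \eqref{flatTresca} such that $\partial_eW_\infty=a$. The normal derivative of $W_\infty$ is then invariant under translations along $e$. However, by \eqref{flatTresca}, $\partial_dW_\infty=\pm g_0(x)$ on $B_1'\pm se$ for large $s$. This is a contradiction.

Therefore $\partial_eW\leq0$ for all tangential $e$. It follows that $W$ depends only on $y_d$, so it is a multiple of $y_d$ and cannot take both signs. This proves the separation. The regularity of $u_0$ then follows from \eqref{sig} and Proposition~\ref{ural}.
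\end{proof}

\section{Proof of the Counting Lemma}\label{appB}

\begin{proof}[Proof of Lemma~\ref{counting}]
We argue by induction on $l$. The constants $C$ depend only on $d$ and $L$. If $l=0$, then $\diam S\leq8r$, and thus $\#S\leq C$.

Let $l\geq1$. For $x\in S$, let $\rho(x):=\min(\rho_1,R)$, where $\rho_1$ is the radius attached to $x$. The set of orthogonal projections of rank $d-2$ is compact. We can therefore split $S$ into at most $C$ classes $S'$, on each of which all the projections $\pi_1$ are within $1/(2L)$ of one projection $\pi$. By \eqref{chain},
\begin{equation}\label{class}
|z-x|\leq2L\big(\rho(x)+|\pi(z-x)|\big)\qquad\text{for all }x,z\in S'.
\end{equation}
For $\xi\in\pi(S')$, define
\[
D(\xi):=\min_{x\in S'}\big(\rho(x)+|\xi-\pi x|\big)\in[r,R].
\]
Vitali's covering lemma gives points $\xi_i\in\pi(S')$ such that, with $D_i:=D(\xi_i)$, the balls $B(\xi_i,D_i/6)$ are disjoint and the balls $B(\xi_i,D_i/2)$ cover $\pi(S')$. Comparing volumes in the range of $\pi$ gives $\sum_iD_i^{d-2}\leq CR^{d-2}$. When $d=2$ there is a single ball, and this inequality still holds.

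Let $x_i\in S'$ realize the minimum that defines $D_i$, and let $S_i:=\{z\in S'\mid|\pi z-\xi_i|\leq D_i/2\}$. For $z\in S_i$, the definition of $D_i$ gives $\rho(z)\geq D_i/2$, and \eqref{class} gives $|z-x_i|\leq3LD_i$. We split $S_i$ into at most $C$ sets of diameter at most $D_i/2$. After the first radius and the first projection of each point are removed, each of these sets satisfies the assumptions of the lemma with $(l-1,D_i)$ in place of $(l,R)$. By the induction hypothesis,
\[
\#S'\leq C\,C_L^{l}\sum_i(D_i/r)^{d-2}\leq C\,C_L^{l}(R/r)^{d-2}.
\]
Summing over the classes completes the induction, provided that $C_L$ is large enough.
\end{proof}

\end{document}
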